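# Near-optimal rates for halfspaces under local differential privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study halfspace counting under $\epsilon$-local differential privacy (LDP), for $\epsilon\le1$ and a fixed dimension $d\ge2$. Each user holds a point of the grid $[B]^d$ and sends one private message. A server must then estimate, up to error $\alpha$, the fraction of users in every halfspace. We prove that the optimal number of users is $\min(B,1/\alpha)^{d-1}/(\epsilon^2\alpha^2)$, up to constants and a $\log B$ factor. The best previous bound known to us was $O(B^{d-1}\log B/(\epsilon^2\alpha^2))$, and we show that no non-interactive protocol can improve its polynomial dependence on $B$. Our protocol combines exponential weights, cuttings and unary encoding. The same rate holds for agnostic learning of halfspaces. For two-armed contextual bandits with halfspace policies and arbitrary rewards, the minimax regret over $T$ rounds is $T^{d/(d+1)}\epsilon^{-2/(d+1)}$ up to logarithmic factors, when $1\lesssim T\epsilon^2\lesssim B^{d+1}$.

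## 1 Introduction

*Halfspace counting* is the problem of estimating the fraction of a population that satisfies a linear inequality, simultaneously for all linear inequalities. It gives the distribution of every linear score, such as a medical risk index or a credit score. It also gives the Tukey depth of every point and, with labels, the error of every linear classifier. Without privacy, $O(d/\alpha^2)$ samples suffice for accuracy $\alpha$.

The records behind such scores are sensitive, and their owners may not trust the server that collects them. Under local differential privacy [11, 14], each user randomizes their record before sending it. In dimension one, halfspace counting is the estimation of a distribution function, and $1/(\epsilon^2\alpha^2)$ users suffice up to logarithmic factors [9].

In dimension $d\ge2$, the factorization mechanism [12] needs a number of users polynomial in the side $B$ of the grid, hence exponential in the bit length of a record. To our knowledge, the optimal dependence on $\alpha$ and $B$ was not known for any $d\ge2$, for counting or for agnostic learning.

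Our starting point is the Exp3-OUE algorithm of Richard [19] for tabular contextual bandits. There, the server runs exponential weights and publishes a deterministic table. The user only has to unary-encode an index into that table, and the server does all the remaining computation. We apply this design to halfspaces. The role of the states is played by the cells of a partition, which the server rebuilds from its weights in every round.

**Our contributions.** Let $\Lambda=\min(B,1/\alpha)$. We first prove that the sample complexity of halfspace counting is
$$\frac{\Lambda^{d-1}}{\epsilon^2\alpha^2}$$
up to constants and a $\log B$ factor (Theorems 1 and 3). On a fine grid, the exponent of $1/\alpha$ is therefore exactly $d+1$. The upper bound also holds when the data are chosen adaptively, and in that case it is tight up to a factor $\log\Lambda$. Without interaction, $\Lambda$ must be replaced by $B$.

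Second, we obtain the same rate for agnostic learning. We also determine, up to logarithmic factors, the minimax regret of two-armed contextual bandits with halfspace policies (Corollaries 4 and 5, Theorem 6). All constants depend on $d$.

## 2 Related Work

In dimension one, Cormode et al. [9] answer range queries with private reports on a dyadic tree. Aamand et al. [1] show that one quantile costs $\Theta(\log B/(\epsilon^2\alpha^2))$ users, so some dependence on $B$ is unavoidable. Liu et al. [15] give the sharp integrated squared risk for smooth distributions. We do not consider $d=1$.

Muthukrishnan and Nikolov [17] study halfspace counting in the central model. In the local model, our main point of comparison is Edmonds et al. [12], who characterize non-interactive protocols by a factorization norm. With the dyadic decomposition of the grid, their mechanism uses $O(B^{d-1}\log B/(\epsilon^2\alpha^2))$ users. We replace $B^{d-1}$ by $\Lambda^{d-1}$.

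That non-interactive protocols pay some power of $B$ in constant dimension is implicit in [12] and [13]. We identify the power. A related separation in high dimension appears in [10].

Interactive LDP is polynomially equivalent to the statistical query model [14], in which halfspaces are learnable from noiseless labels [4]. This equivalence loses polynomial factors, so it does not determine exponents.

For LDP contextual bandits with linear mean rewards, Chen and Rakhlin [8] obtain regret $\tilde O(\sqrt{d^3T}/\epsilon)$. We make no assumption on the rewards. Treating each grid point as a state in [19] gives $O(B^d\sqrt T/\epsilon)$.

Besides [19], the closest algorithm to ours is that of Okoroafor et al. [18]. They estimate a one-dimensional distribution function, without privacy, by querying the quantiles of exponential weights over thresholds. We also borrow the following ideas:

- Reweighting hyperplanes according to the cells they cross goes back to [7].
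- Adding a variance term to the gains comes from Exp3.P [2].
- Our lower bound uses Fourier analysis and finite differences as in geometric discrepancy [3, 6], and averages a privacy contraction inequality as in [11, 12].

## 3 Halfspaces under LDP

**Notations.** We write $[n]=\{1,\dots,n\}$ and fix $d\ge2$, $B\ge2$, $\epsilon\in(0,1]$ and $\alpha\in(0,1)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $d$. For a function $f$ and a signed measure $\zeta$, we set $\langle f,\zeta\rangle=\sum_xf(x)\zeta(x)$.

Let $X=[B]^d$, and let $\mathcal H$ be the set of functions on $X$ of the form $\mathbf 1\{\langle w,x\rangle\le w_0\}$. This class is closed under complement and has VC dimension at most $d+1$, so $\ln(2|\mathcal H|)\lesssim\log B$.

**Halfspace counting.** User $t\in[n]$ holds $x_t\in X$, and the target is $F(h)=\frac1n\sum_th(x_t)$. When the data are i.i.d. with law $P$, the VC inequality [20, Section 8.3] gives
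$$\mathbb E\max_{h\in\mathcal H}|F(h)-\langle h,P\rangle|\lesssim n^{-1/2}.\tag{1}$$

**Private interaction.** A channel $Q$ is $\epsilon$-LDP if $Q(\cdot\mid x)\le e^\epsilon Q(\cdot\mid\tilde x)$ for all inputs $x,\tilde x$. In round $t$, the server draws such a channel $Q_t$ from a law that depends on the *transcript* $(Q_i,M_i)_{i<t}$. User $t$ replies with $M_t\sim Q_t(\cdot\mid x_t)$. At the end, the server outputs $\hat F$, and its error is
$$\mathbb E\max_{h\in\mathcal H}|\hat F(h)-F(h)|.$$

We consider the smallest $n$ for which some protocol has worst-case error at most $\alpha$, in three models:

- $n_{\rm obl}$: the data are an arbitrary fixed sequence.
- $n_{\rm ada}$: an adversary chooses $x_t$ after seeing the transcript of the earlier rounds.
- $n_{\rm ni}$: the data are fixed, and all channels are drawn before any message is sent. We call such protocols *non-interactive*.

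Clearly $n_{\rm obl}\le\min(n_{\rm ada},n_{\rm ni})$.

**Learning and bandits.** In *agnostic learning*, users hold i.i.d. pairs $(x,y)\in X\times\{0,1\}$ from an arbitrary law. The server outputs any classifier $f:X\to\{0,1\}$. Its excess error is $\mathbb E[\mathrm{err}(f)]-\min_{h\in\mathcal H}\mathrm{err}(h)$, where $\mathrm{err}(f)=\mathbb P(f(x)\ne y)$.

In the *contextual bandit*, a sequence $(x_t,R_t(0),R_t(1))\in X\times[0,1]^2$ is fixed in advance. In round $t\in[T]$, the server sends a policy $\pi_t:X\to\{0,1\}$ and an $\epsilon$-LDP channel. The user plays $\pi_t(x_t)$ and privatizes the context and the observed reward. The regret is
$$\max_{h\in\mathcal H}\sum_tR_t(h(x_t))-\mathbb E\sum_tR_t(\pi_t(x_t)).$$

## 4 Private halfspace counting

### 4.1 Lower bound

**Theorem 1.** *There are $\alpha_0,B_0>0$, depending only on $d$, such that for $\alpha\le\alpha_0$ and $B\ge B_0$,*
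$$\text{(i)}\ \ n_{\rm obl}\gtrsim\frac{\Lambda^{d-1}}{\epsilon^2\alpha^2},\qquad
\text{(ii)}\ \ n_{\rm ada}\gtrsim\frac{\Lambda^{d-1}}{\epsilon^2\alpha^2}\cdot\frac{\log B}{\log\Lambda},\qquad
\text{(iii)}\ \ n_{\rm ni}\gtrsim\frac{B^{d-1}}{\epsilon^2\alpha^2}.$$

*Proof sketch (full proof in Appendix A).* On a grid of side about $m$, we move mass of order $\alpha$ across a random hyperplane. Every bounded function has mean squared correlation $O(\alpha^2m^{1-d})$ with this perturbation. Each message therefore contributes $O(\epsilon^2\alpha^2m^{1-d})$ to the KL divergence.

Against an interactive protocol, we hide the hyperplane in the uniform distribution, which requires $m\lesssim1/\alpha$. Against a non-interactive protocol it need not be hidden, and we take $m\asymp B$. An adaptive adversary repeats the construction in thinner and thinner slabs, chosen so that the errors add up. ∎

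**Remark (Fully interactive protocols).** The hard instance for (i) is i.i.d., and its analysis uses only the product form (4) of the likelihood. This form also holds for finite protocols that query a user several times with total privacy loss $\epsilon$. So (i) extends to them.

### 4.2 Upper bound

We first recall optimized unary encoding [21], in the form used in [19]. Its input is a binary vector with at most one nonzero entry. The mechanism $\mathrm{OUE}_\epsilon$ outputs independent bits $M(i)$, with mean $1/2$ where the input is $1$ and mean $q=1/(e^\epsilon+1)$ elsewhere. It is $\epsilon$-LDP.

The *debiased bit* $Y(i)=(M(i)-q)/(1/2-q)$ has mean equal to the $i$-th input. Since $1/2-q=\frac12\tanh(\epsilon/2)\ge\epsilon/5$, it lies in an interval of length at most $5/\epsilon$ containing $0$.

We next describe what the server publishes. We say that $h$ *splits* a set if it is not constant on it. For a distribution $p$ on $\mathcal H$, let
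$$\Pi(x)=\sum_hp(h)h(x),\qquad\tau(x)=\min(\Pi(x),1-\Pi(x)).$$
The following lemma is derived in Appendix C from the shallow cutting lemma [16].

**Lemma 2.** *There is $K\ge d+1$, depending only on $d$, with the following property. For every $p$ and $j\ge1$, there are a partition $\Xi_j$ of $X$ into cells $C$ and points $z_C\in C$ such that*

- *(a) $p(h\text{ splits }C)\le2^{-j}$ for every $C\in\Xi_j$;*
- *(b) $|\Xi_j|\le K2^{jd}$;*
- *(c) $\sum_{C\in\Xi_j}(\tau(z_C)+2^{-j})^{-1}\le Kj2^{jd}$.*

The *tree of depth $k$ for $p$* has levels $\Xi_1,\dots,\Xi_k$. For $j\ge2$, the parent $C'$ of $C\in\Xi_j$ is the cell of $\Xi_{j-1}$ containing $z_C$. For $x\in X$, let $C_k(x)$ be the cell of $\Xi_k$ containing $x$, and let $C_j(x)$ be its ancestor at level $j$. Define
$$D_h(C)=h(z_C)-h(z_{C'}),\qquad S_h(C)=\mathbf 1\{C\text{ is at level }k\text{ and }h\text{ splits }C\},$$
with $D_h(C)=h(z_C)$ at level $1$. Since $z_C$ and $z_{C'}$ both lie in $C'$, property (a) and telescoping give
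$$p(D_h(C)\ne0)\le2^{1-j}\ \text{ for }C\in\Xi_j,\qquad\sum_{j=1}^kD_h(C_j(x))=h(z_{C_k(x)}).\tag{2}$$
Likewise,
$$|h(x)-h(z_{C_k(x)})|\le S_h(C_k(x)),\qquad p(S_h(C)=1)\le2^{-k}.\tag{3}$$

A halfspace is estimated well if it rarely splits the user's cell and has few nonzero coefficients. On average over $p$, both conditions hold. The algorithm raises the weight of the halfspaces for which they fail.

> **Algorithm 1 (Cut-OUE).**
>
> Set $k=\lceil\log_2(8/\alpha)\rceil$, $r=2^k$, $\epsilon_j=\frac\epsilon5\,2^{-(k-j)/3}$, $V=5000Kr^{d-1}/\epsilon^2$ and $\eta=\alpha/(16V)$.
>
> For $t=1,\dots,n$:
>
> 1. *Server.* Set $p_t(h)\propto\exp(\eta\sum_{i<t}g_i(h))$. Publish the tree of depth $k$ for $p_t$.
> 2. *User.* For each $j\in[k]$, send $\mathrm{OUE}_{\epsilon_j}$ of the indicator vector of $C_j(x_t)$ in $\Xi_j$.
> 3. *Server.* From the debiased bits $Y_t(C)$, compute for each $h\in\mathcal H$
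> $$\hat f_t(h)=\sum_CD_h(C)Y_t(C),\qquad\hat s_t(h)=\sum_CS_h(C)Y_t(C),$$
> $$v_t(h)=13\sum_{j=1}^k\epsilon_j^{-2}\,\#\{C\in\Xi_j:D_h(C)\ne0\text{ or }S_h(C)\ne0\},$$
> and set $g_t(h)=\hat s_t(h)+\eta v_t(h)$.
>
> Output $\hat F(h)=\frac1n\sum_t\hat f_t(h)$.

Since $\sum_j\epsilon_j\le\epsilon$, the protocol is $\epsilon$-LDP.

**Theorem 3.** *There is a constant $c$, depending only on $d$, such that Algorithm 1 has error at most $\alpha$ against every adaptive adversary whenever $n\ge c\log B/(\epsilon^2\alpha^{d+1})$. Moreover,*
$$n_{\rm obl}\le n_{\rm ada}\lesssim\frac{\Lambda^{d-1}\log B}{\epsilon^2\alpha^2},\qquad n_{\rm ni}\lesssim\frac{B^{d-1}\log B}{\epsilon^2\alpha^2}.$$

*Proof sketch (full proof in Appendix D).* A supermartingale argument bounds the total error on $h$ by $\sum_tg_t(h)+O(\log B/\eta)$. Under $p_t$, the mean gain is at most $1/r+\eta V=O(\alpha)$. The exponential weights potential turns this average bound into a bound for every $h$. ∎

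The bound on $n_{\rm ni}$ is the one that already follows from [12]. The first statement uses the grid only through $|\mathcal H|$. It therefore holds for any finite $X\subset\mathbb R^d$, with $\log(1+|X|)$ in place of $\log B$.

## 5 Private learning and contextual bandits

### 5.1 Lower bound

**Corollary 4.** *Let $\alpha\le\alpha_0$ and $B\ge B_0$. Agnostic learning with excess error $\alpha$ requires $n\gtrsim\Lambda^{d-1}/(\epsilon^2\alpha^2)$ users, and $n\gtrsim B^{d-1}/(\epsilon^2\alpha^2)$ users without interaction.*

*Moreover, there are $c_1,c_2>0$, depending only on $d$, such that if $c_1\le T\epsilon^2\le c_2B^{d+1}$, every contextual bandit protocol has worst-case regret $\gtrsim T^{d/(d+1)}\epsilon^{-2/(d+1)}$.*

*Proof sketch (full proof in Appendix B).* We put the perturbation of Theorem 1, with a random sign, in the labels. A good classifier would reveal this sign. The regret bound follows by online-to-batch conversion. ∎

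Without privacy, Exp4 [2] has regret $O(\sqrt{T\log B})$. With privacy and linear mean rewards, the regret is again of order $\sqrt T$ [8]. Corollary 4 shows that privacy and arbitrary rewards together change the exponent.

### 5.2 Upper bound

**Corollary 5.** *Agnostic learning with excess error $\alpha$ is possible with $n\lesssim\Lambda^{d-1}\log B/(\epsilon^2\alpha^2)$ users, by a protocol that outputs a halfspace.*

The proof, in Appendix D, runs the counting protocol once for each label.

For bandits, the server draws a level of the tree and plays one round of Exp3-OUE [19] with the cells of that level as states. It draws the action of every cell itself and publishes the result. The privacy noise of an action of probability $P$ then contributes a second moment of order $1/P$, rather than $1/P^2$. These are the terms controlled by Lemma 2(c).

> **Algorithm 2 (Exp4-Cut-OUE).**
>
> Given $k\ge1$, set $r=2^k$, $\lambda_j=2^j/(2r-2)$, $\kappa=10/\epsilon$, $V=17K\kappa^2k^2r^{d-1}$ and $\eta=k/(rV)$.
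>
> For $t=1,\dots,T$:
>
> 1. *Server.* Set $p_t(h)\propto\exp(\eta\sum_{i<t}g_i(h))$ and build the tree of depth $k$ for $p_t$. Draw $J\in[k]$ with law $\lambda$. For each $C\in\Xi_J$, independently draw $a_C\in\{0,1\}$ with law $P_C$, where
> $$P_C(1)=(1-2^{-J})\Pi(z_C)+2^{-J-1}.$$
> Publish the tree, $J$ and the policy $\pi_t(x)=a_{C_J(x)}$.
> 2. *User.* Play $\pi_t(x_t)$ and draw a bit $b$ whose mean is the observed reward. Send $\mathrm{OUE}_{\epsilon/2}$ of $b$ times the indicator vector of $C_J(x_t)$. Also send $\mathrm{OUE}_{\epsilon/2}$ of the indicator vector of $C_k(x_t)$.
> 3. *Server.* With $Y$ and $Y'$ the two debiased messages, set
> $$g_t(h)=\sum_{C\in\Xi_J}\frac{D_h(C)(2a_C-1)Y(C)}{\lambda_JP_C(a_C)}+\sum_{C\in\Xi_k}S_h(C)Y'(C).$$

**Theorem 6.** *For $T\ge2$ and a suitable $k$, Algorithm 2 is $\epsilon$-LDP and has regret*
$$\lesssim T^{\frac d{d+1}}\Big(\frac{\log B}{\epsilon^2}\Big)^{\frac1{d+1}}\log T.$$

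*Proof sketch (full proof in Appendix E).* The second sum in $g_t$ makes the reward estimate optimistic. Playing at a random level costs $O(k/r)$ per round. The average variance is at most $V$, by Lemma 2(c). Balancing these two terms gives the rate. ∎

## 6 Conclusion and future work

We determined, up to logarithmic factors, the cost of local privacy for halfspace counting, agnostic learning and two-armed contextual bandits in every fixed dimension $d\ge2$.

For counting, the remaining gap is a factor $\log B$ for fixed data and $\log\Lambda$ for adaptive data. We did not track the dependence on $d$ or treat $\epsilon>1$. Our server also stores one weight per halfspace, which takes space polynomial in $B$. We do not know whether the same rates can be reached in time polynomial in $\log B$.

## References

[1] A. Aamand, F. Boninsegna, A. Gentle, J. Imola, R. Pagh. Lightweight protocols for distributed private quantile estimation. arXiv:2502.02990, 2025.

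[2] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

[3] J. Beck. On a problem of K. F. Roth concerning irregularities of point distribution. *Invent. Math.*, 1983.

[4] A. Blum, A. Frieze, R. Kannan, S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica*, 1998.

[5] B. Chazelle, J. Friedman. A deterministic view of random sampling and its use in geometry. *Combinatorica*, 1990.

[6] B. Chazelle, J. Matoušek, M. Sharir. An elementary approach to lower bounds in geometric discrepancy. *Discrete Comput. Geom.*, 1995.

[7] B. Chazelle, E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete Comput. Geom.*, 1989.

[8] F. Chen, A. Rakhlin. Decision making in changing environments: robustness, query-based learning, and differential privacy. arXiv:2501.14928, 2025.

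[9] G. Cormode, T. Kulkarni, D. Srivastava. Answering range queries under local differential privacy. *PVLDB*, 2019.

[10] A. Daniely, V. Feldman. Locally private learning without interaction requires separation. *NeurIPS*, 2019.

[11] J. Duchi, M. Jordan, M. Wainwright. Local privacy and statistical minimax rates. *FOCS*, 2013.

[12] A. Edmonds, A. Nikolov, J. Ullman. The power of factorization mechanisms in local and central differential privacy. *STOC*, 2020.

[13] H. Hatami, K. Hosseini, S. Lovett. Sign rank vs discrepancy. *CCC*, 2020.

[14] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? *SIAM J. Comput.*, 2011.

[15] Y. Liu, X. Chang, Q. Hu. Sharp critical rates for locally private distribution estimation. arXiv:2611.01289, 2026.

[16] J. Matoušek. Reporting points in halfspaces. *Comput. Geom.*, 1992.

[17] S. Muthukrishnan, A. Nikolov. Optimal private halfspace counting via discrepancy. *STOC*, 2012.

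[18] P. Okoroafor, V. Gupta, R. Kleinberg, E. Goh. Non-stochastic CDF estimation using threshold queries. arXiv:2301.05682, 2023.

[19] H. Richard. Improved regret bounds in tabular RL under local differential privacy. arXiv:2611.03026, 2026.

[20] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[21] T. Wang, J. Blocki, N. Li, S. Jha. Locally differentially private protocols for frequency estimation. *USENIX Security*, 2017.

## A Proof of Theorem 1

### A.1 The perturbations

Let $m\ge2$ be an integer, $L=m^{2d}$ and $\Gamma=[m]^{d-1}\times[2dm]$. We write points as $x=(x',x_d)$. Consider the random affine function
$$u(x')=\langle w,x'\rangle+w_0,$$
where $(w,w_0)$ is uniform on the points of $[0,1)^{d-1}\times[1,m+1)$ with coordinates in $L^{-1}\mathbb Z$. On $[m]^{d-1}$ we have $1\le u<dm+1$. Define $h_u(x)=\mathbf 1\{x_d\le u(x')\}$ and the signed measure
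$$\zeta_u=m^{1-d}\sum_{x'\in[m]^{d-1}}\sum_{i=0}^d(-1)^i\binom di\,\delta_{(x',\lfloor u(x')\rfloor+i)}.$$
It is supported on $\Gamma$ and satisfies
$$\langle1,\zeta_u\rangle=0,\qquad\langle h_u,\zeta_u\rangle=1,\qquad\|\zeta_u\|_1=2^d,\qquad\|\zeta_u\|_\infty\le2^dm^{1-d}.$$

**Lemma 7.** *For every $f:\Gamma\to[-1,1]$, we have $\mathbb E_u\langle f,\zeta_u\rangle^2\lesssim m^{1-d}$.*

*Proof.* First let $(w,w_0)$ be uniform on the whole box $[0,1)^{d-1}\times[1,m+1)$. Extend $f$ by zero and set $\varphi_{x'}(\xi)=f(x',\lfloor\xi\rfloor)$ for $\xi\in\mathbb R$. Then $\langle f,\zeta_u\rangle=m^{1-d}\Psi_w(w_0)$, where
$$\Psi_w(\xi)=\sum_{x'}\sum_{i=0}^d(-1)^i\binom di\varphi_{x'}(\xi+\langle w,x'\rangle+i).$$
With $\mathbf e(\omega)=\exp(2\pi\sqrt{-1}\,\omega)$, its Fourier transform is
$$\hat\Psi_w(\omega)=(1-\mathbf e(\omega))^d\sum_{x'}\hat\varphi_{x'}(\omega)\,\mathbf e(\langle\omega w,x'\rangle).$$

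Fix $\omega\ne0$. The vector $\omega w$ is uniform on a cube of side $|\omega|$, which is covered by $\lceil|\omega|\rceil^{d-1}$ unit cubes. On each unit cube, the functions $\mathbf e(\langle\cdot,x'\rangle)$ are orthonormal. Hence
$$\mathbb E_w|\hat\Psi_w(\omega)|^2\le|1-\mathbf e(\omega)|^{2d}\Big(\frac{\lceil|\omega|\rceil}{|\omega|}\Big)^{d-1}\sum_{x'}|\hat\varphi_{x'}(\omega)|^2\le2^{d+1}(2\pi)^{d-1}\sum_{x'}|\hat\varphi_{x'}(\omega)|^2,$$
where we used $|1-\mathbf e(\omega)|\le\min(2,2\pi|\omega|)$.

Plancherel's identity gives $\mathbb E_w\int\Psi_w^2\lesssim\sum_xf(x)^2\lesssim m^d$. Since $w_0$ has density $1/m$,
$$\mathbb E\langle f,\zeta_u\rangle^2\lesssim m^{2-2d}\cdot m^{-1}\cdot m^d=m^{1-d}.$$

Now round every coefficient down to a multiple of $1/L$. This produces the discrete law and lowers each $u(x')$ by less than $dm/L$. Before rounding, the fractional part of each $u(x')$ is uniform. So $\zeta_u$ changes with probability at most $m^{d-1}\cdot dm/L=dm^{-d}$. This adds at most $4^ddm^{-d}$ to the expectation. ∎

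### A.2 The transcript

For an $\epsilon$-LDP channel on a finite input space, each measure $Q(\cdot\mid x)$ has a density in $[1,e^\epsilon]$ with respect to the pointwise minimum of these measures. Therefore, given the data, the transcript has density
$$\prod_{t=1}^n\ell_t(x_t),\qquad1\le\ell_t\le e^\epsilon,\tag{4}$$
with respect to a measure that does not depend on the data. The function $\ell_t$ is determined by $(Q_t,M_t)$.

Let $\mathbb P_P$ be the law of the transcript when the data are i.i.d. from $P$. The next lemma is a form of the contraction inequality of [11].

**Lemma 8.** *$D_{\rm KL}(\mathbb P_P\|\mathbb P_{P'})\le\sum_t\mathbb E_P\langle\ell_t,P'-P\rangle^2$.*

*Proof.* Let $\rho_t=\langle\ell_t,P'\rangle/\langle\ell_t,P\rangle\ge1/e$. By (4), the divergence equals $-\sum_t\mathbb E_P\ln\rho_t$. The measure $\rho_t\,d\mathbb P_P$ is the law of the transcript when user $t$ alone draws from $P'$, so $\mathbb E_P\rho_t=1$. We conclude with $\rho-1-\ln\rho\le(\rho-1)^2$ for $\rho\ge1/e$, and $\langle\ell_t,P\rangle\ge1$. ∎

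Set $\Delta=64\alpha$, and choose $m$ and a base law $\mu_u$ as follows.

- For (i) and (ii), let $m=\lfloor\min(B,2^{-d}/\Delta)/(2d)\rfloor\asymp\Lambda$. Let $\mu_u=\mu$, the uniform law on $\Gamma$.
- For (iii), let $m=\lfloor B/(2d)\rfloor$ and $\mu_u=2^{-d}|\zeta_u|$.

For $\alpha_0$ small, in both cases $\Gamma\subset X$ and $\Delta|\zeta_u|\le\mu_u$. So $\mu_u+\Delta\zeta_u$ is a probability distribution.

We have $\langle\ell_t,\zeta_u\rangle=\langle\ell_t-1,\zeta_u\rangle$ and $|\ell_t-1|\le2\epsilon$. In the first case, the law of $\ell_t$ under $\mathbb P_{\mu_u}$ does not depend on $u$. In the second case, $Q_t$ is independent of the data, so this law is at most $e^\epsilon$ times the law of $\ell_t$ under $\mathbb P_\mu$. In both cases, Lemmas 7 and 8 give
$$\mathbb E_uD_{\rm KL}(\mathbb P_{\mu_u}\|\mathbb P_{\mu_u+\Delta\zeta_u})\lesssim n\epsilon^2\Delta^2m^{1-d}.$$

Let $n_0=\lfloor c\,m^{d-1}/(\epsilon^2\Delta^2)\rfloor$, with $c=c(d)>0$ small. By the inequalities of Pinsker and Jensen, every protocol of the relevant type with at most $n_0$ users satisfies
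$$\mathbb E_uD_{\rm TV}(\mathbb P_{\mu_u},\mathbb P_{\mu_u+\Delta\zeta_u})\le2^{-d-2}.\tag{5}$$
We choose $\alpha_0$ and $B_0$ so that $m$ is large enough for the sampling error (1) with $n_0$ users to be at most $\Delta/64$.

### A.3 Fixed data

Suppose that error $\alpha$ is achievable with $n$ users. Then error $2\alpha$ is achievable with any $n'\ge n$ users, in each of the three models. To see this, run the protocol on $\lceil n'/n\rceil$ consecutive blocks, complete the last block with simulated users, and subtract their known contribution. The total count error is at most $\lceil n'/n\rceil n\alpha\le2n'\alpha$. For (i) and (iii), it thus suffices to show that $n_0$ users give error greater than $2\alpha$.

By (5), there is $u$ for which the two transcript laws are at total variation distance at most $1/2$. The two data laws give $h_u$ masses that differ by $\Delta$. The two expected errors of $\hat F(h_u)$, measured against these masses, therefore sum to at least $\Delta/2$. Under one of the two laws, the error against $F(h_u)$ is at least $\Delta/4-\Delta/64>2\alpha$. Some fixed sequence has at least this error, which proves (i) and (iii).

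### A.4 Adaptive data

Let $W=4dmL$ and $E=\max(1,\lfloor\log B/\log W\rfloor)$, so that $E\gtrsim\log B/\log\Lambda$. We use $E$ epochs of $n_0$ users and show that the error exceeds $2\alpha$.

**Nesting the epochs.** After epoch $i$, the adversary selects a function $u_i$, which is either one of the affine functions of A.1 or zero. During epoch $i$, the point $(x',x_d)\in\Gamma$ is placed at
$$\Big(x',\ \sum_{j<i}W^{E-j}u_j(x')+W^{E-i}x_d\Big).$$
The last coordinate is a positive integer because $L$ divides $W$. It is at most $2dm\le B$ if $E=1$, and at most $4dmW^{E-1}\le B$ otherwise.

Let $h^*=\mathbf 1\{x_d\le\sum_{j\le E}W^{E-j}u_j(x')\}$. The point placed above lies in $h^*$ exactly when
$$x_d\le u_i(x')+\sum_{j>i}W^{i-j}u_j(x').$$
The last sum is nonnegative and at most $2dm/(W-1)<1/L$. Both $x_d$ and $u_i(x')$ are multiples of $1/L$. So, on the points of epoch $i$, the halfspace $h^*$ acts as $h_{u_i}$.

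**One epoch.** Condition on the past. The next $n_0$ rounds form an $\epsilon$-LDP protocol on $\Gamma$, to which (5) applies. Perform the following steps.

1. With probability $1/2$, set $\theta=0$ and $P_\theta=\mu$. Otherwise draw $\theta=u$ as in A.1 and set $P_\theta=\mu+\Delta\zeta_u$.
2. Draw $n_0$ points $\mathbf x$ i.i.d. from $P_\theta$ and run the protocol on them. Let $Z$ be the transcript of the epoch.
3. Draw $(\tilde\theta,\tilde{\mathbf x})$ as a conditionally independent copy of $(\theta,\mathbf x)$ given $Z$.
4. Set $u_i=\theta$ if $\theta\ne0$ and $\tilde\theta=0$. Otherwise set $u_i=0$.

Let $\psi=\mathbb P(\theta\ne0\mid Z)$. By (5) and convexity, the laws of $Z$ given $\theta=0$ and given $\theta\ne0$ are at total variation distance at most $1/2$. Hence $\mathbb E\min(\psi,1-\psi)\ge1/4$, and
$$\mathbb P(u_i\ne0)=\mathbb E[\psi(1-\psi)]\ge1/8.$$
Since $h_0$ vanishes on $\Gamma$, we get $\mathbb E\langle h_{u_i},P_\theta-P_{\tilde\theta}\rangle\ge\Delta/8$.

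Let $F$ and $\tilde F$ be the targets defined by the points $\mathbf x$ and $\tilde{\mathbf x}$ of all epochs. The bound (1) is uniform over halfspaces and applies to both samples in each epoch. Thus
$$\mathbb E[F(h^*)-\tilde F(h^*)]\ge\frac\Delta8-\frac{2\Delta}{64}=6\alpha.\tag{6}$$

**Two adversaries.** The first adversary follows steps 1–4, so its target is $F$. The second draws $(\tilde\theta,\tilde{\mathbf x})$ as in steps 1–2 and gives $\tilde{\mathbf x}$ to the users. It then draws $(\theta,\mathbf x)$ as the conditional copy and applies step 4 unchanged. Its target is $\tilde F$.

In each epoch, the two pairs are exchangeable given $Z$. By induction over epochs, both adversaries produce the same joint law of $(\hat F,F,\tilde F,h^*)$. By (6) and the triangle inequality, one of them causes error at least $3\alpha$. Hence $n_{\rm ada}>En_0$, which proves (ii). ∎

## B Proof of Corollary 4

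We keep the parameters of A.2. For $\sigma\in\{-1,0,1\}$, define a law on $\Gamma\times\{0,1\}$ by
$$P_{u,\sigma}(x,y)=\tfrac12\big(\mu_u(x)+\sigma(2y-1)\Delta\zeta_u(x)\big).$$
We have
$$\langle\ell_t,P_{u,\sigma}-P_{u,0}\rangle=\tfrac12\sigma\Delta\,\langle\ell_t(\cdot,1)-\ell_t(\cdot,0),\zeta_u\rangle,$$
and $|\ell_t(\cdot,1)-\ell_t(\cdot,0)|\le2\epsilon$. So the proof of (5) applies to the pairs $(P_{u,0},P_{u,\pm1})$. With at most $n_0$ users, there is therefore $u$ such that
$$D_{\rm TV}(\mathbb P_{P_{u,1}},\mathbb P_{P_{u,-1}})\le2^{-d-1}.$$

Under $P_{u,\sigma}$, a classifier $f$ has error $\frac12-\sigma\Delta\langle f,\zeta_u\rangle$. For $\sigma=\pm1$, one of the halfspaces $h_u$ and $1-h_u$ has error $\frac12-\Delta$. Since $|\langle f,\zeta_u\rangle|\le2^{d-1}$, the excess error averaged over $\sigma=\pm1$ is at least
$$\Delta(1-2^{d-1}\cdot2^{-d-1})>\alpha.$$
This proves both learning bounds.

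Now run a bandit protocol on $T$ labelled users, with rewards $R_t(a)=\mathbf 1\{a=y_t\}$, and output $\pi_t$ for a uniform $t\in[T]$. This is an $\epsilon$-LDP learner. Its excess error is at most the worst-case regret divided by $T$.

Take $\alpha=(c_2/(T\epsilon^2))^{1/(d+1)}$. The condition $T\epsilon^2\le c_2B^{d+1}$ gives $\Lambda=1/\alpha$. We have $\alpha\le\alpha_0$ for $c_1$ large, and $T\le n_0$ for $c_2$ small. The regret is therefore at least $\alpha T$. ∎

## C Proof of Lemma 2

We use the following result. The case $\beta=1$ is the cutting lemma of [5].

**Theorem 9 (Shallow cutting lemma [16]).** *Consider $N$ non-vertical hyperplanes in general position in $\mathbb R^d$, and let $1\le s\le N$ and $1/s\le\beta\le1$. The points that have at most $\beta N$ hyperplanes below them can be covered by $O(s^d\beta^{\lceil d/2\rceil})$ closed, possibly unbounded, $d$-dimensional simplices. The interior of each simplex meets at most $N/s$ hyperplanes. The implied constant depends only on $d$.*

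Let $N_0=2^{j+1}|\mathcal H|$. Represent each $h$ by $\lceil N_0p(h)\rceil$ distinct hyperplanes that avoid $X$ and divide it as $h$ does. Their total number $N$ lies in $[N_0,2N_0]$.

Divide $X$ into at most $2j$ classes, according to two quantities:

- the less likely value of $h(x)$ under $p$, with ties broken arbitrarily;
- the index $i\in[j]$ such that $\max(\tau(x),2^{-j})\in(2^{-i-1},2^{-i}]$.

Fix a nonempty class with index $i$ and a point $x^0$ in it. Every $x$ in the class satisfies $p(h(x)\ne h(x^0))\le2^{1-i}$. So at most $2^{1-i}N_0+|\mathcal H|\le2^{2-i}N$ hyperplanes separate $x$ from $x^0$.

Move the origin to a point on the same side of every hyperplane as $x^0$, chosen so that no point of $X$ has $x_d=0$. Each hyperplane then has an equation $\langle w,x\rangle=1$. For the points with $x_d>0$, set $\xi=(x'/x_d,-1/x_d)$. Then
$$\langle w,x\rangle>1\iff\xi_d>-\langle w',\xi'\rangle-w_d.$$
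So the hyperplanes separating $x$ from $x^0$ become the hyperplanes below $\xi$. A small perturbation puts the image hyperplanes in general position without changing the side of any point.

Apply Theorem 9 with $s=2^{j+1}$ and $\beta=\min(1,2^{2-i})$, and assign each point to a simplex containing its image. Treat the points with $x_d<0$ in the same way after a reflection. This partitions the class into $O(2^{jd-i})$ cells. Choose $z_C\in C$ arbitrarily.

If $h$ splits a cell, all its representatives meet the interior of the corresponding simplex. Thus $N_0\,p(h\text{ splits }C)\le N/s\le N_02^{-j}$, which is (a).

Summing the numbers of cells over the classes gives (b). A cell in a class of index $i$ has $\tau(z_C)+2^{-j}\ge2^{-i-1}$. Each class therefore contributes $O(2^{jd})$ to the sum in (c). ∎

## D Proof of Theorem 3 and Corollary 5

Let $\mathbb E_t$ denote expectation given the earlier rounds and the data of user $t$. Both algorithms use the standard potential bound.

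**Lemma 10.** *If $\mathbb E_t\sum_hp_t(h)e^{\eta g_t(h)}\le1+\eta\gamma_t$ for every $t$, then*
$$\mathbb E\max_h\sum_tg_t(h)\le\frac{\ln|\mathcal H|}\eta+\mathbb E\sum_t\gamma_t.$$

*Proof.* Let $\Phi_t=\ln\sum_h\exp(\eta\sum_{i<t}g_i(h))$. Jensen's inequality gives $\mathbb E_t[\Phi_{t+1}-\Phi_t]\le\eta\gamma_t$. The initial potential is $\ln|\mathcal H|$, and the final one is at least $\eta\max_h\sum_tg_t(h)$. ∎

**Proof of Theorem 3.**

*Variance.* By (2), (3) and Lemma 2(b), the level-$j$ count in $v_t(h)$ has $p_t$-average at most $3K2^{j(d-1)}$. It is always at most $K2^{jd}$. Since $d\ge2$,
$$\sum_{j=1}^k2^{j(d-1)}2^{2(k-j)/3}\le r^{d-1}\sum_{i\ge0}2^{-i/3}\le5r^{d-1}.$$
As $13\cdot25\cdot3\cdot5\le5000$, we obtain
$$\sum_hp_t(h)v_t(h)\le V,\qquad\max_hv_t(h)\le rV.\tag{7}$$

Set $f_t(h)=h(z_{C_k(x_t)})$ and $s_t(h)=S_h(C_k(x_t))$. These are the conditional means of $\hat f_t(h)$ and $\hat s_t(h)$.

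Let $A$ be a linear combination of the bits $Y_t(C)$ counted in $v_t(h)$, with coefficients in $[-2,2]$. The bits are conditionally independent and have range at most $5/\epsilon_j$ at level $j$. Since $2^2\cdot5^2/8\le13$, Hoeffding's lemma gives
$$\mathbb E_t\exp\big(\eta(A-\mathbb E_tA)\big)\le\exp(\eta^2v_t(h)).\tag{8}$$

*The error is controlled by the gains.* For $\sigma=\pm1$, inequality (3) gives
$$\sigma\sum_t\big(h(x_t)-\hat f_t(h)\big)\le\underbrace{\sum_t\big[\sigma(f_t-\hat f_t)+(s_t-\hat s_t)-\eta v_t\big](h)}_{U(h,\sigma)}+\sum_tg_t(h).$$
Applying (8) in each round gives $\mathbb Ee^{\eta U(h,\sigma)}\le1$. Hence $\mathbb E\max_{h,\sigma}U(h,\sigma)\le\ln(2|\mathcal H|)/\eta$.

*The gains are small.* By (8),
$$\mathbb E_te^{\eta g_t(h)}\le\exp\big(\eta s_t(h)+2\eta^2v_t(h)\big).$$
By (7), the exponent is at most $\eta+2(\eta r)(\eta V)$. This is less than $1$, because $1\le r\le V$ and $\eta V\le1/16$. Using $e^\xi\le1+2\xi$ on $[0,1]$, together with (3) and (7), we can apply Lemma 10 with
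$$\gamma_t=2/r+4\eta V\le\alpha/2.$$
Combining the two bounds,
$$\mathbb E\max_h|\hat F(h)-F(h)|\le\frac{2\ln(2|\mathcal H|)}{n\eta}+\frac\alpha2.$$
This is at most $\alpha$ when $n\ge64V\ln(2|\mathcal H|)/\alpha^2$. Since $r\le16/\alpha$, the first statement follows.

*The dyadic tree.* Now take $k=\lceil\log_2B\rceil$, and let $\Xi_j$ be the partition of $X$ by dyadic cubes of side $2^{k-j}$. The cells of level $k$ are singletons, so $S_h=0$ and the term $2/r$ disappears from $\gamma_t$.

A hyperplane meets at most $d+1$ cubes in each column parallel to the axis of its largest coefficient in absolute value. Therefore $D_h$ is nonzero on at most
$$2^d(d+1)2^{(j-1)(d-1)}\le3K2^{j(d-1)}$$
cells of level $j$. So (7) holds, and the proof above applies with $r\le2B$.

This tree does not depend on $p_t$, so the protocol is non-interactive. This gives the bound on $n_{\rm ni}$. Using the better of the two trees gives the bound on $n_{\rm ada}$. ∎

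**Proof of Corollary 5.** Allow a user to hold a blank symbol, on which every $h$ vanishes. Such a user encodes the zero vector at each level. The proof above is unchanged, with $f_t=s_t=0$ in these rounds.

Split the users into two equal groups. In group $a\in\{0,1\}$, a user reports $x$ if $y=a$ and the blank symbol otherwise. Run the counting protocol with accuracy $\alpha/8$ in each group, obtaining $\hat F_0$ and $\hat F_1$. Take the groups large enough that the sampling error (1) is also at most $\alpha/8$.

Then $\hat F_0(h)+\hat F_1(1-h)$ estimates $\mathrm{err}(h)$ with expected uniform error at most $\alpha/2$. Its minimizer over $\mathcal H$ has excess error at most $\alpha$. ∎

## E Proof of Theorem 6

Privacy follows by composing the two messages. Fix a round $t$, and write
$$G_t=R_t(1)-R_t(0),\qquad z_t=z_{C_k(x_t)},\qquad s_t(h)=S_h(C_k(x_t)).$$
Let $\Pi_t$ be the function $\Pi$ associated with $p_t$. For $C\in\Xi_j$, we will use
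$$\frac{2^j}{2r}\le\lambda_j\le\frac{2^j}r,\qquad\min_aP_C(a)\ge\frac{\tau(z_C)+2^{-j}}2.$$

*Moments.* Given $J=j$, the summands of $g_t(h)$ are independent and at most $4r\kappa$ in absolute value. Only two of them can have nonzero mean, and the total mean is
$$m_j(h)=D_h(C_j(x_t))\,G_t/\lambda_j+s_t(h).$$
By (2) and (3),
$$\mathbb E_tg_t(h)=\sum_j\lambda_jm_j(h)=h(z_t)G_t+s_t(h)\ge h(x_t)G_t.\tag{9}$$

Let $v_j(h)$ be the sum of the second moments of the summands given $J=j$. Then $m_j(h)^2\le2v_j(h)$. Since $\mathbb E[P_C(a_C)^{-2}]=\sum_aP_C(a)^{-1}$,
$$v_j(h)\le\frac{4\kappa^2}{\lambda_j^2}\sum_{C\in\Xi_j}\frac{|D_h(C)|}{\tau(z_C)+2^{-j}}+\kappa^2\sum_{C\in\Xi_k}S_h(C).$$
Lemma 2 gives $v_j(h)\le17K\kappa^2kr^d=rV/k$. Together with (2) and (3), it also gives
$$\sum_{j,h}\lambda_jp_t(h)v_j(h)\le16K\kappa^2r\sum_{j=1}^kj\,2^{j(d-2)}+K\kappa^2r^{d-1}\le V.\tag{10}$$

*The potential.* The choice of $\eta$ ensures that $8r\kappa\eta\le1$, that $\eta|m_j(h)|\le2r\eta\le1/2$, and that $\eta^2v_j(h)\le\eta\le1/2$. We apply $e^\xi\le1+\xi+\xi^2$, valid for $|\xi|\le1$, first to each centered summand and then to the resulting exponent. This gives
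$$\mathbb E_t\big[e^{\eta g_t(h)}\mid J=j\big]\le e^{\eta m_j(h)+\eta^2v_j(h)}\le1+\eta m_j(h)+7\eta^2v_j(h).$$
By (3), (9) and (10), Lemma 10 applies with $\gamma_t=\Pi_t(z_t)G_t+1/r+7k/r$. Using (9) again, every $h\in\mathcal H$ satisfies
$$\sum_th(x_t)G_t\le\mathbb E\sum_t\Pi_t(z_t)G_t+\frac{\ln|\mathcal H|}\eta+\frac{8kT}r.$$

*The action played.* By (2), $|\Pi_t(z_{C_j(x_t)})-\Pi_t(z_t)|\le2^{1-j}$. Hence $|P_{C_j(x_t)}(1)-\Pi_t(z_t)|\le3\cdot2^{-j}$. Averaging over $J$, the probability of playing action $1$ differs from $\Pi_t(z_t)$ by at most $3k/r$.

Since $R_t(a)=R_t(0)+aG_t$ and $|G_t|\le1$, the regret is at most
$$17K\kappa^2k\,r^d\ln|\mathcal H|+\frac{11kT}r\ \lesssim\ k\Big(\frac{r^d\log B}{\epsilon^2}+\frac Tr\Big).$$

Let $r^*=(T\epsilon^2/\ln B)^{1/(d+1)}$. If $r^*\ge2$, take $k=\lfloor\log_2r^*\rfloor\lesssim\log T$, which gives the stated bound. If $r^*<2$, the stated bound holds for any $k$, because the regret is at most $T$. ∎
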